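# Exact parameter conditions for an implicit V-mapping algorithm for systems of variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider known implicit and explicit algorithms for a general system of variational inequalities constrained by infinitely many nonexpansive mappings. The space is reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. For summable V-mapping weights, we find exactly the parameters for which the implicit algorithm converges strongly to a solution for all data in all such spaces, and we identify the limit. We do the same for arbitrary weights in a subclass containing the uniformly convex spaces of this class and those with a weakly continuous duality map. There summability is replaced by a logarithmic growth condition. For $L^p$, $1<p<\infty$, of dimension at least two, the exact condition is weaker and does not depend on $p$. For the explicit algorithm we weaken the hypotheses of the known residual criterion. In the subclass, for slowly varying nonsummable steps, we replace that criterion by the same parameter conditions.

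## 1. Introduction

Let $X$ be a smooth real Banach space with normalized duality map $J$. Let $C\subset X$ be nonempty, closed and convex, and let $Q_C$ be a sunny nonexpansive retraction of $X$ onto $C$. For $A,B:C\to X$ and $\varpi,\varsigma>0$, the general system of variational inequalities asks for $(x^*,y^*)\in C\times C$ such that
$$
\langle \varpi Ay^*+x^*-y^*,J(x-x^*)\rangle\ge0,\quad
\langle \varsigma Bx^*+y^*-x^*,J(x-y^*)\rangle\ge0,\quad\forall x\in C. \tag{1}
$$
Its solutions correspond to the fixed points $x^*$ of $G=Q_C(I-\varpi A)Q_C(I-\varsigma B)$; see [5]. Given nonexpansive mappings $T_i:C\to C$, we seek a point of
$$\mathcal F=\operatorname{Fix}(G)\cap\bigcap_{i\ge1}\operatorname{Fix}(T_i).$$

Buong and Phuong [4] treated infinite families by means of the mappings
$$
V_k=T^1T^2\cdots T^k,\qquad T^i=(1-\alpha_i)I+\alpha_iT_i,\quad \alpha_i\in(0,1). \tag{2}
$$
They assumed $\sum\alpha_i<\infty$, which makes $V_k$ converge. In [1], these mappings are combined with a contraction $f$ and a steepest-descent step for a mapping $F$. With
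$$
\Gamma_kx=\tau_kf(x)+(1-\tau_k)\big[\iota_kQ_C(I-\lambda_kF)+(1-\iota_k)V_k\big]Gx,
$$
the implicit and explicit algorithms of [1] are
$$x_k=\Gamma_kx_k \tag{3}$$
and
$$x_{k+1}=\Gamma_kx_k,\qquad x_1\in C. \tag{4}$$

In [1], $X$ is reflexive and strictly convex, and it is uniformly smooth or has a weakly continuous duality map. The weights are summable, $G$ is nonexpansive, and the $F$-step is negligible compared with the $f$-step. Theorems 3.1 and 3.2 of [1] are conditional. Under further restrictions on the parameters, (3) converges to a point of $\mathcal F$ if and only if $\tau_k\|(I-f)x_k\|+\iota_k\|(I-G)x_k\|\to0$. The same holds for (4) with the factor $\iota_k$ deleted.

Aoyama and Toyoda [2] proved convergence theorems for strongly nonexpansive sequences of mappings in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Sulaver [13] recently allowed arbitrary weights in W-mappings, in Hilbert spaces and with cocoercive $A,B$. Like these works, we measure how much a step decreases the distance to a solution. Here, however, $G$ is merely nonexpansive, and a long product $V_k$ can undo $G$ with almost no such decrease.

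Our aim is to determine exactly when this happens and to classify the parameters of (3). We prove the following.

* Conditions (C1)–(C3) below are necessary and sufficient for (3) to converge to a point of $\mathcal F$ for all data in all admissible spaces with property (U); both notions are defined in Section 2. No residual condition or summability is assumed, and the $F$-step may influence the limit. For summable weights (U) is not needed, so all spaces of [1] are covered.
* The residual criteria of [1] hold under weaker hypotheses. In spaces with (U), conditions (C1)–(C3) also give convergence of (4) for slowly varying nonsummable steps.
* Let $\tau_k=1/k$, $\iota_k=O(1/k)$, $\lambda_k\to0$ and $\sup\alpha_i<1$. For both algorithms, the exact condition over the class with (U) is $\sum_{i\le k}\alpha_i=O(\log k)$. In $L^p$ it is $\sum_{i\le k}\alpha_i=o(k)$.

## 2. Preliminaries and Algorithms

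We call $X$ *admissible* if it is reflexive and strictly convex and its norm is uniformly Gâteaux differentiable. For a smooth space, the last property is equivalent to
$$
x\mapsto\langle v,Jx\rangle\ \text{ is uniformly continuous on bounded sets, for each }v\in X. \tag{5}
$$
We also use the subgradient inequalities
$$
\|x\|^2+2\langle v,Jx\rangle\le\|x+v\|^2\le\|x\|^2+2\langle v,J(x+v)\rangle. \tag{6}
$$

Put $\Delta(a,b)=\frac12\|a\|^2+\frac12\|b\|^2-\|\frac{a+b}2\|^2$. For $c=\beta a+(1-\beta)b$ with $\beta\in[0,1]$, we have
$$
\|c\|^2\le\beta\|a\|^2+(1-\beta)\|b\|^2-2\beta(1-\beta)\Delta(a,b),\qquad
\Delta(a,c),\ \Delta(b,c)\le2\Delta(a,b). \tag{7}
$$
Indeed, the gap $\beta\|a\|^2+(1-\beta)\|b\|^2-\|c\|^2$ is concave in $\beta$, vanishes at $0$ and $1$, and equals $\Delta(a,b)$ at $\frac12$. It therefore lies between $2\min\{\beta,1-\beta\}\Delta(a,b)$ and $2\Delta(a,b)$. Its maximum bounds $\Delta$ on every subsegment.

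We say that $X$ has *property* (U) if, for bounded sequences,
$$
\Delta(a_k,b_k)\to0\quad\Longrightarrow\quad\|a_k-v\|-\|b_k-v\|\to0,\quad\forall v\in X.
$$
Uniformly convex spaces have (U), since in them $\Delta(a_k,b_k)\to0$ gives $a_k-b_k\to0$.

**Lemma 2.1.** *A reflexive, strictly convex space with a weakly continuous duality map $J_\varphi$ is admissible and has* (U).

*Proof.* Let $a_k-b_k\to0$, $a_k\rightharpoonup a$ and $\|a_k\|\to r$. Then $Ja_k$ and $Jb_k$ have the same weak* limit, namely $(r/\varphi(r))J_\varphi a$ if $r>0$ and $0$ otherwise. By reflexivity, (5) follows.

Let $\Psi(x)=\int_0^{\|x\|}\varphi$, which is strictly convex. If $a_k\rightharpoonup a$, then by [1, Lemma 2.5]
$$\limsup\Psi(a_k-v)=\limsup\Psi(a_k-a)+\Psi(a-v),\quad\forall v\in X.$$
Suppose $\Delta(a_k,b_k)\to0$ and put $m_k=(a_k+b_k)/2$. Passing to a subsequence, assume that $a_k,b_k,m_k$ converge weakly to $a,b,m$, that their norms converge, and that $\Psi(a_k-a),\Psi(b_k-b),\Psi(m_k-m)$ converge to $L_a,L_b,L_m$. The three norms have the same limit. Hence
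$$L_a+\Psi(a)=L_b+\Psi(b)=L_m+\Psi(m),\qquad L_m\le\tfrac12(L_a+L_b).$$
Strict convexity gives $a=b$, and so $L_a=L_b$. Thus $\Psi(a_k-v)$ and $\Psi(b_k-v)$ have the same limit. ∎

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For bounded sequences, write $a_k\approx b_k$ if there are finitely many bounded sequences $c^0=a,c^1,\dots,c^N=b$ with $\lim_{\mathcal U}\Delta(c_k^{j-1},c_k^j)=0$ for each $j$. This is an equivalence relation, and it holds whenever $\lim_{\mathcal U}\|a_k-b_k\|=0$.

**Lemma 2.2.** *Let $X$ be admissible, $a_k\approx b_k$ and $v\in X$. Then $\lim_{\mathcal U}\langle v,Ja_k-Jb_k\rangle=0$. If $X$ has* (U), *then also $\lim_{\mathcal U}\|a_k-v\|=\lim_{\mathcal U}\|b_k-v\|$.*

*Proof.* We may assume $\lim_{\mathcal U}\Delta(a_k,b_k)=0$. The second claim follows from (U) by choosing a subsequence. For the first, drop the index and put $m=(a+b)/2$. The numbers $\|a\|^2-2\langle a,Jm\rangle+\|m\|^2$ and $\|b\|^2-2\langle b,Jm\rangle+\|m\|^2$ are nonnegative and have sum $2\Delta(a,b)$. So, for $t>0$, (6) gives
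$$\|a\|^2-2\Delta(a,b)+2t\langle v,Jm\rangle\le\|a+tv\|^2\le\|a\|^2+2t\langle v,J(a+tv)\rangle.$$
Take the limit along $\mathcal U$, divide by $t$, and let $t\to0$ using (5). Applying this to $\pm v$ gives $\lim_{\mathcal U}\langle v,Jm_k-Ja_k\rangle=0$. The same holds for $b_k$. ∎

A *mean* is a positive linear functional $\mu$ on $\ell^\infty$ with $\mu(1)=1$. Part (a) of the next lemma is a known variant of the theorems of Reich [11] and Takahashi and Ueda [15]. Part (b) adapts the Banach limit argument of Shioji and Takahashi [12].

**Lemma 2.3.** *Let $X$ be admissible, let $S:X\to X$ be nonexpansive with a fixed point, and let $u\in X$.*

(a) *The curve $z_t=tu+(1-t)Sz_t$ converges strongly, as $t\to0^+$, to the unique $P_Su\in\operatorname{Fix}(S)$ such that $\langle u-P_Su,J(p-P_Su)\rangle\le0$ for all $p\in\operatorname{Fix}(S)$. The map $P_S$ is a nonexpansive retraction that depends only on $\operatorname{Fix}(S)$.*

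(b) *Let $\{x_k\}$ be bounded, let $\mu$ be a mean, and put $g(v)=\mu_k\|x_k-v\|^2$. If $g\circ S\le g$, then $\mu_k\langle u-P_Su,J(x_k-P_Su)\rangle\le0$.*

*Proof.* (a) Accretivity of $I-S$ gives
$$\|z_t-p\|^2\le\langle u-p,J(z_t-p)\rangle,\quad\forall p\in\operatorname{Fix}(S). \tag{8}$$
Thus $z_t$ is bounded and $z_t-Sz_t\to0$. Let $t_k\to0$. The minimizers of $v\mapsto\lim_{\mathcal U}\|z_{t_k}-v\|^2$ form a nonempty closed convex $S$-invariant set. Its unique point $q$ nearest to a given fixed point of $S$ is itself fixed. Minimality, (6) and (5) give $\lim_{\mathcal U}\langle u-q,J(z_{t_k}-q)\rangle\le0$. By (8), $\lim_{\mathcal U}z_{t_k}=q$, and $q$ satisfies the stated inequality. Adding the inequalities for $(u,q)$ and $(u',q')$ gives $\|q-q'\|\le\|u-u'\|$. This proves uniqueness, convergence and nonexpansiveness.

(b) By (6) and $g(Sz_t)\le g(z_t)$, we have $\mu_k\langle z_t-Sz_t,J(x_k-z_t)\rangle\le0$. The vector $z_t-Sz_t$ is a positive multiple of $u-z_t$. Now let $t\to0$ and use (5). ∎

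For a self-map $S$ of $C$ we write $P_S$ for $P_{SQ_C}$. If $x_k\in C$, then $g\circ Q_C\le g$, so it suffices to check $g\circ S\le g$ on $C$.

**Lemma 2.4** ([14]). *Let $\{x_k\},\{z_k\}$ be bounded, with $x_{k+1}=\beta_kx_k+(1-\beta_k)z_k$ and $0<\liminf\beta_k\le\limsup\beta_k<1$. If $\limsup(\|z_{k+1}-z_k\|-\|x_{k+1}-x_k\|)\le0$, then $z_k-x_k\to0$.*

**Data.** From now on $X$ is admissible. By *data* we mean $C,Q_C,G,\{T_i\},f,F$ as in Section 1 such that $G$ and all $T_i$ are nonexpansive, $\mathcal F\ne\emptyset$, and $f:C\to C$ and $I-F:C\to X$ are contractions. Let $1-\kappa\in(0,1)$ be a common contraction constant. The assumptions on $F$ in [1] imply ours [1, Lemma 2.12]. Every nonexpansive $G:C\to C$ arises from (1), with $B=0$ and $A=(I-G)/\varpi$.

**Parameters.** Let $\alpha_i\in(0,1)$, $\tau_k,\iota_k\in[0,1]$ and $\lambda_k\in(0,1]$, with $\tau_k+\iota_k>0$. Define
$$\eta_k=\tau_k+(1-\tau_k)\iota_k\lambda_k,\qquad\theta_k=1-\tau_k/\eta_k,$$
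$$m_k=\min_{i\le k}(1-\alpha_i),\qquad s_k=\sum_{i\le k}\log\frac1{1-\alpha_i},\qquad\sigma_k=\sum_{i\le k}\frac{\alpha_i}{1-\alpha_i}.$$
Call an infinite set $K\subset\mathbb N$ *critical* if $\iota_k/\eta_k$ is bounded on $K$. Our conditions are:

* **(C1)** $\eta_k=o(1-\iota_k)$.
* **(C2)** $\theta_k$ converges to some $\theta$, and if $\theta>0$ then $\lambda_k$ converges to some $\lambda$.
* **(C3)** Along every critical set, $\eta_k=o(m_k)$ and $s_k=O(\log(1/\eta_k))$.
* **(C3′)** Along every critical set, $\eta_k\sigma_k\to0$.

**The limit.** Let $R=\frac12G+\sum_i2^{-i-1}T^i$. In a strictly convex space, a convex combination with positive coefficients of nonexpansive maps having a common fixed point fixes only their common fixed points [3]. Hence $\operatorname{Fix}(R)=\mathcal F$. Put $P=P_R$.

For $\theta,\lambda\in[0,1]$ define
$$H=(1-\theta)(I-f)+\theta F_\lambda,\qquad F_0=F,\qquad F_\lambda=\frac{I-Q_C(I-\lambda F)}{\lambda}\quad(\lambda>0).$$
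When $\theta=0$ the value of $\lambda$ is irrelevant. The map $I-cH$ is a contraction, where $c=\lambda$ if $\lambda>0$ and $c=1$ otherwise. So $P(I-cH)$ has a unique fixed point $x^\dagger$. It is the unique solution in $\mathcal F$ of
$$\langle Hx^\dagger,J(x^\dagger-p)\rangle\le0,\quad\forall p\in\mathcal F. \tag{9}$$
For $\theta=0$ this is the limit obtained in the proofs of [1].

In the remaining lemmas and in the proofs of Theorems 3.1 and 3.2, we translate the data so that $x^\dagger=0$, and put $h=-H(0)$. Then $Ph=0$. For a bounded sequence in $C$, the function $g$ of Lemma 2.3 is convex and continuous. Applying that lemma to $R$ gives
$$
g\circ G\le g\ \text{ and }\ g\circ T^i\le g\ \ (\forall i)\ \text{ on }C\quad\Longrightarrow\quad\mu_k\langle h,Jx_k\rangle\le0. \tag{10}
$$

The map $I-\lambda_kF$ is $(1-\kappa\lambda_k)$-Lipschitz, so $\Gamma_k$ is $(1-\kappa\eta_k)$-Lipschitz. Also $\|\Gamma_k0\|\le\eta_k\max\{\|f(0)\|,\|F(0)\|\}$. Hence (3) is uniquely solvable, and both algorithms generate bounded sequences. Put $S_k=(\iota_kI+(1-\iota_k)V_k)G$. Uniformly on bounded sets,
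$$\Gamma_kx=\tau_kf(x)+(1-\tau_k)\big(S_kx+O(\iota_k\lambda_k)\big)=S_kx+O(\eta_k). \tag{11}$$
By (6),
$$\|\Gamma_kx\|^2\le(1-\kappa\eta_k)\|x\|^2+2\langle\Gamma_k0,J\Gamma_kx\rangle. \tag{12}$$

**Lemma 2.5.** *Assume* (C2). *There is $h'\in X$ such that, for every bounded $\{u_k\}\subset C$ and $u_k'=\Gamma_ku_k$,*
$$\|u_k'\|^2\le(1-\kappa\eta_k)\|u_k\|^2+2\eta_k\big[\langle h,Ju_k'\rangle+\langle h',Ju_k'-JGu_k\rangle+o(1)\big].$$

*Proof.* We have $\Gamma_k0/\eta_k=(1-\theta_k)f(0)-\theta_kF_{\lambda_k}(0)$ and $\|F_{\lambda_k}(0)\|\le\|F(0)\|$. If $\theta=0$ or $\lambda>0$, then $\Gamma_k0/\eta_k\to h$, and (12) gives the claim with $h'=0$.

Let $\theta>0$ and $\lambda=0$, and put $q_k=Q_C(I-\lambda_kF)Gu_k$. Since $Q_C$ is sunny and nonexpansive, $\|q_k\|^2\le\langle(I-\lambda_kF)Gu_k,Jq_k\rangle$; see [1, Lemma 2.3]. It follows that
$$\|q_k\|^2\le(1-\kappa\lambda_k)\|u_k\|^2-2\lambda_k\langle F(0),Jq_k\rangle.$$
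By (6) and convexity,
$$
\begin{aligned}
\|u_k'\|^2&\le\tau_k(1-\kappa)\|u_k\|^2+(1-\tau_k)\big[\iota_k\|q_k\|^2+(1-\iota_k)\|u_k\|^2\big]+2\tau_k\langle f(0),Ju_k'\rangle\\
&\le(1-\kappa\eta_k)\|u_k\|^2+2\eta_k\big[(1-\theta_k)\langle f(0),Ju_k'\rangle-\theta_k\langle F(0),Jq_k\rangle\big].
\end{aligned}
$$
Since $q_k-Gu_k\to0$, (5) gives the claim with $h'=\theta F(0)$. ∎

Induction on the number of factors shows that
$$T^i\cdots T^j-\beta I\ \text{ is $(1-\beta)$-Lipschitz whenever }\ 0\le\beta\le\prod_{n=i}^j(1-\alpha_n). \tag{13}$$

**Lemma 2.6** (cf. [4]). *Let $\sum\alpha_i<\infty$. Then $V_k$ converges uniformly on bounded sets to $V=\beta I+(1-\beta)W$, where $\beta\in(0,1)$ and $W:C\to X$ is nonexpansive with $W0=0$. For $\iota\in[0,1)$, both $(\iota I+(1-\iota)V)G$ and $VP_G$ have fixed point set $\mathcal F$.*

*Proof.* Since $\|T^kv-v\|\le2\alpha_k\|v\|$, the limits $V^i=\lim_kT^i\cdots T^k$ exist uniformly on bounded sets. Moreover $V^i=T^iV^{i+1}$ and $V^iv\to v$. The form of $V=V^1$ follows from (13).

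Suppose $\|Vv\|=\|v\|$. Then all $V^iv$ have the same norm, and strict convexity gives $T_iV^{i+1}v=V^{i+1}v=V^iv$. Hence $V^iv=v$ and $T_iv=v$ for all $i$.

If $x$ is a fixed point of one of the two maps in the statement, this observation applies to $v=Gx$ or $v=P_Gx$, respectively. Thus $x=v\in\mathcal F$. The reverse inclusion is clear. ∎

The next lemma replaces the convergence of $V_k$.

**Lemma 2.7.** *Let $\{u_k\}\subset C$ be bounded, let $\iota_k<1$ for large $k$, and put $\ell_k=\|u_k\|^2-\|S_ku_k\|^2\ge0$.*

(a) *If $X$ has* (U) *and $\lim_{\mathcal U}\ell_k/(1-\iota_k)=0$, then*
$$\lim_{\mathcal U}\|S_ku_k-T^iv\|\le\lim_{\mathcal U}\|S_ku_k-v\|,\quad\forall v\in C,\ i\ge1.$$

(b) *Assume* (C1) *and $\lim_{\mathcal U}\ell_k/\eta_k<\infty$. If* (C3) *holds, or if $X=L^p$ with $1<p<\infty$ and* (C3′) *holds, then $S_ku_k\approx Gu_k$.*

*Proof.* All limits are taken along $\mathcal U$. Put $w_k=w_k^{k+1}=Gu_k$, $w_k^i=T^iw_k^{i+1}$ and $d_k=\|w_k\|^2-\|V_kw_k\|^2$. The norms $\|w_k^i\|$ are nondecreasing in $i$. By (7),
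$$d_k+2\iota_k\Delta(w_k,V_kw_k)\le\ell_k/(1-\iota_k). \tag{14}$$

(a) By (14), $d_k\to0$, and either $\iota_k\to0$ or $\Delta(w_k,V_kw_k)\to0$. In both cases $S_ku_k\approx V_kw_k=w_k^1$. For fixed $i$, (7) gives $\alpha_i(1-\alpha_i)\Delta(w_k^i,w_k^{i+1})\le d_k$. Hence $S_ku_k\approx w_k^i\approx w_k^{i+1}$. Since $\|w_k^i-T^iv\|\le\|w_k^{i+1}-v\|$, Lemma 2.2 proves (a).

(b) If $\iota_k/\eta_k\to\infty$, then (14) gives
$$\Delta(w_k,V_kw_k)=O\Big(\frac{\eta_k}{\iota_k}+\frac{\eta_k}{1-\iota_k}\Big)\to0,$$
and (7) finishes the proof. Otherwise $\mathcal U$ contains a critical set. Then $\iota_k\to0$ and $d_k=O(\eta_k)$, and it suffices to show $V_kw_k\approx w_k$.

Assume (C3). Put $L_k=\frac12\log(1/\eta_k)$, and choose an integer $N$ with $s_k\le NL_k$ for all large $k$ in the critical set. Mark $i\le k$ if $\lfloor s_i/L_k\rfloor>\lfloor s_{i-1}/L_k\rfloor$. At most $N$ indices are marked. The marked singletons and the runs of unmarked indices split $\{1,\dots,k\}$ into at most $2N+1$ intervals. On each of them the product of the numbers $1-\alpha_i$ is at least
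$$\beta_k=\min\{m_k,\sqrt{\eta_k}\}.$$
For such an interval $[i,j]$, (13) gives $w_k^i=\beta_kw_k^{j+1}+(1-\beta_k)b$ with $\|b\|\le\|w_k^{j+1}\|$. By (7),
$$\Delta(w_k^i,w_k^{j+1})\le\frac{d_k}{\beta_k(1-\beta_k)}\to0.$$
The number of intervals is bounded independently of $k$. Hence $V_kw_k\approx w_k$.

Now let $X=L^p$, assume (C3′), and put $r_i=\alpha_i/(1-\alpha_i)$. For $p\le2$ we use the inequality [17]
$$\|(1-\alpha)x+\alpha y\|^2\le(1-\alpha)\|x\|^2+\alpha\|y\|^2-(p-1)\alpha(1-\alpha)\|x-y\|^2.$$
It gives $(p-1)\sum_i\|w_k^{i+1}-w_k^i\|^2/r_i\le d_k$. By the Cauchy–Schwarz inequality, $\|w_k-V_kw_k\|^2=O(\sigma_k\eta_k)\to0$.

For $p>2$ we use the Mazur map $\mathcal Mt=|t|^{p/2}\operatorname{sgn}t$. For real $s,t$, put $m=(s+t)/2$ and $d=(s-t)/2$. Then
$$\tfrac12(|s|^p+|t|^p)-|m|^p\ge(m^2+d^2)^{p/2}-|m|^p\ge d^2(m^2+d^2)^{p/2-1}.$$
Let $q=(1-\alpha)s+\alpha t$. Concavity of the gap, as in (7), and then the mean value theorem give constants $c_p,c_p'>0$ with
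$$
\begin{aligned}
(1-\alpha)|s|^p+\alpha|t|^p-|q|^p&\ge c_p\,\alpha(1-\alpha)(s-t)^2\max\{|s|,|t|\}^{p-2}\\
&\ge c_p'\,\frac{1-\alpha}{\alpha}(\mathcal Ms-\mathcal Mq)^2.
\end{aligned}
$$
Integrating and summing, we obtain
$$c_p'\sum_i\|\mathcal Mw_k^{i+1}-\mathcal Mw_k^i\|_2^2/r_i\le\|w_k\|^p-\|V_kw_k\|^p=O(\eta_k).$$
Finally, $|s-t|^p\le2^{p-2}(\mathcal Ms-\mathcal Mt)^2$. So the Cauchy–Schwarz inequality gives $\|w_k-V_kw_k\|^p=O(\sigma_k\eta_k)\to0$. ∎

## 3. Main results

We first prove convergence of the two algorithms and then show that the conditions for (3) are necessary. We refer to three alternative hypotheses:

* **(H1)** $\sum\alpha_i<\infty$.
* **(H2)** $X$ has (U), and (C3) holds.
* **(H3)** $X=L^p$ with $1<p<\infty$, and (C3′) holds.

**Theorem 3.1.** *Let data be given in an admissible space, and let $\{x_k\}$ be defined by* (3).

(i) *Assume* (C1), (C2) *and one of* (H1)–(H3). *Then $x_k$ converges strongly to the solution $x^\dagger$ of* (9).

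(ii) *Assume* (H1), *$\limsup\tau_k<1$, $\limsup\iota_k<1$ and $\iota_k\lambda_k=o(\tau_k)$. Then $x_k$ converges strongly to a point of $\mathcal F$ if and only if $\tau_k\|(I-f)x_k\|\to0$. The limit solves* (9) *with $\theta=0$.*

*Proof.* (i) Fix a free ultrafilter $\mathcal U$ and put $g(v)=\lim_{\mathcal U}\|x_k-v\|^2$. We shall prove
$$x_k\approx Gx_k,\qquad\lim_{\mathcal U}\langle h,Jx_k\rangle\le0. \tag{15}$$
Lemmas 2.5 and 2.2 then give $\lim_{\mathcal U}\|x_k\|=0$. This suffices because $\mathcal U$ is arbitrary. By (11), $x_k-S_kx_k=O(\eta_k)$.

*Case 1:* (H2) *or* (H3). Lemma 2.7 applies to $u_k=x_k$. Part (a) gives $g\circ T^i\le g$. Part (b) gives $x_k\approx Gx_k$, so
$$g(Gv)=\lim_{\mathcal U}\|Gx_k-Gv\|^2\le g(v).$$
Now (10) yields (15).

*Case 2:* (H1) *and $\iota:=\lim_{\mathcal U}\iota_k<1$.* Let $S=(\iota I+(1-\iota)V)G$. Then $\lim_{\mathcal U}\|x_k-Sx_k\|=0$, so $g\circ S\le g$. Lemmas 2.6 and 2.3 give the inequality in (15). Moreover, $Sx_k$ is a convex combination of $Gx_k$ and $WGx_k$ with fixed positive coefficients, and both vectors have norm at most $\|x_k\|$. So (7) gives $Gx_k\approx Sx_k\approx x_k$.

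*Case 3:* (H1) *and $\lim_{\mathcal U}\iota_k=1$.* By (11) and (C1),
$$x_k-Gx_k=-(1-\iota_k)\big[(I-V_k)Gx_k+o(1)\big].$$
Hence $\lim_{\mathcal U}\|x_k-Gx_k\|=0$ and $g\circ G\le g$. Let $p\in\operatorname{Fix}(G)$. Pair the last identity with $J(x_k-p)$ and divide by $1-\iota_k$. Accretivity of $I-V$ and of $I-G$ gives
$$\lim_{\mathcal U}\langle p-Vp,J(x_k-p)\rangle\le\lim_{\mathcal U}\langle x_k-Vx_k,J(x_k-p)\rangle\le0. \tag{16}$$
Let $z_t=th+(1-t)VP_Gz_t$ and $p_t=P_Gz_t$. By Lemmas 2.6 and 2.3(a), $z_t\to Ph=0$, so $p_t\to0$. Lemma 2.3(b) for $G$ gives $\lim_{\mathcal U}\langle z_t-p_t,J(x_k-p_t)\rangle\le0$. Since
$$t(h-p_t)=(z_t-p_t)+(1-t)(p_t-Vp_t),$$
(16) implies $\lim_{\mathcal U}\langle h-p_t,J(x_k-p_t)\rangle\le0$. Letting $t\to0$ proves (15).

(ii) By (11), $\tau_k(I-f)x_k=(1-\tau_k)(S_kx_k-x_k)+o(1)$. So the residual condition is equivalent to $x_k-S_kx_k\to0$. This holds if $x_k$ converges to a point of $\mathcal F$. Conversely, if it holds, then Case 2 and Lemma 2.5 apply without (C1), with $\theta=0$. ∎

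**Theorem 3.2.** *Let data be given in an admissible space, and let $\{x_k\}$ be defined by* (4). *Below, $\{c_k\}$ denotes a nonnegative summable sequence.*

(i) *Assume that $X$ has* (U), *with arbitrary weights, or that* (H1) *holds. Let $\sum\tau_k=\infty$, $\limsup\tau_k<1$, $\limsup\iota_k<1$ and $\iota_k\lambda_k\le o(\tau_k)+c_k$. Then $x_k$ converges strongly to a point of $\mathcal F$ if and only if*
$$\tau_k\|(I-f)x_k\|+\|(I-G)x_k\|\to0. \tag{17}$$
*The limit solves* (9) *with $\theta=0$.*

(ii) *Assume* (C1), (C2) *and either* (H2) *or* (H3). *If $\sum\eta_k=\infty$ and $|\eta_k-\eta_{k-1}|\le o(\eta_k)+c_k$, then $x_k$ converges strongly to the solution of* (9).

The variation condition in (ii) combines those of Wittmann [16] and Xu [18]. The selection of indices in the proof of (i) follows an idea of Maingé [9].

*Proof.* (i) Necessity follows from (11), since $\iota_k\lambda_k\to0$. Assume (17), and put $\iota_k'=\tau_k+(1-\tau_k)\iota_k$. Then $\limsup\iota_k'<1$ and
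$$x_{k+1}=(\iota_k'I+(1-\iota_k')V_k)Gx_k+o(1). \tag{18}$$
By (12), for a suitable constant $M$ the numbers $E_k=\|x_k\|^2+M\sum_{j\ge k}c_j$ satisfy
$$E_{k+1}\le E_k+\tau_k\big[-\kappa\|x_k\|^2+2\langle h,Jx_{k+1}\rangle+o(1)\big]. \tag{19}$$
Fix $\varepsilon>0$. We claim that there is $\delta>0$ such that, for all large $k$,
$$E_{k+1}\ge\varepsilon\quad\Longrightarrow\quad E_{k+1}\le E_k-\delta\tau_k.$$
Since $\sum\tau_k=\infty$, the claim implies that $E_k<\varepsilon$ eventually, as required.

If the claim fails, there is an infinite set on which $E_{k+1}\ge\varepsilon$ and $E_{k+1}>E_k-\delta_k\tau_k$ with $\delta_k\to0$. By (19), $\tau_k>0$ on this set. Let $\mathcal U$ contain it. By (18), $\|x_{k+1}\|\le\|x_k\|+o(1)$, so
$$\lim_{\mathcal U}\|x_k\|^2=\lim_{\mathcal U}\|x_{k+1}\|^2\ge\varepsilon.$$
Then (19) gives
$$\lim_{\mathcal U}\langle h,Jx_{k+1}\rangle\ge\kappa\varepsilon/2. \tag{20}$$
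Put $g(v)=\lim_{\mathcal U}\|x_{k+1}-v\|^2$. If $X$ has (U), then Lemma 2.7(a), with $\iota_k'$ in place of $\iota_k$, gives $g\circ T^i\le g$. Also (17) gives $g\circ G\le g$. So (10) contradicts (20).

If (H1) holds, then (17), (18) and Lemma 2.6 give
$$x_{k+1}=\beta_kx_k+(1-\beta_k)(Wx_k+o(1)),\qquad\beta_k=\iota_k'+(1-\iota_k')\beta.$$
By Lemma 2.4, $x_k-Wx_k\to0$, so $x_k-VGx_k\to0$. Lemma 2.3(b) for $VG$ again contradicts (20).

(ii) Put $\omega_{n,k}=\kappa\eta_k\prod_{j=k+1}^n(1-\kappa\eta_j)$ for $k\le n$. As $n\to\infty$, we have $\sum_k\omega_{n,k}\to1$ and $\omega_{n,k}\to0$ for each $k$. For a free ultrafilter $\mathcal V$, define the mean
$$\mu(b)=\lim_{n\to\mathcal V}\sum_{k\le n}\omega_{n,k}b_k.$$
It vanishes on null sequences. We have
$$\omega_{n,k}-\omega_{n,k-1}=\frac{\omega_{n,k}}{\eta_k}(\eta_k-\eta_{k-1}+\kappa\eta_k\eta_{k-1}).$$
The variation condition and dominated convergence therefore give $\sum_{k=2}^n|\omega_{n,k}-\omega_{n,k-1}|\to0$. Since also $\omega_{n,n}\to0$, the mean $\mu$ is shift invariant.

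Let $\ell_k=\|x_k\|^2-\|S_kx_k\|^2$. By (11), there is $M$ with
$$\|x_{k+1}\|^2\le(1-\kappa\eta_k)\|x_k\|^2-\ell_k+M\eta_k.$$
Iterating gives $\sum_k\omega_{n,k}\ell_k/\eta_k\le M+o(1)$. So the indicator of the complement of $K_N=\{k:\ell_k\le N\eta_k\}$ has mean at most $M/N$.

Fix $v\in C$ and $i\ge1$, and consider the bounded sequences
$$\|x_{k+1}-T^iv\|^2-\|x_{k+1}-v\|^2,\qquad\|x_{k+1}-Gv\|^2-\|x_k-v\|^2,\qquad\langle h',Jx_{k+1}-JGx_k\rangle.$$
By Lemmas 2.7 and 2.2, each has a nonpositive limit along every free ultrafilter containing $K_N$. Thus each has a nonpositive upper limit along $K_N$. Letting $N\to\infty$ shows that each has a nonpositive mean.

By shift invariance, $g(v)=\mu_k\|x_{k+1}-v\|^2$ satisfies the hypothesis of (10). Hence $\mu_k\langle h,Jx_{k+1}\rangle\le0$. Iterating Lemma 2.5 now gives
$$\lim_{n\to\mathcal V}\|x_{n+1}\|^2\le\frac2\kappa\,\mu_k\big[\langle h,Jx_{k+1}\rangle+\langle h',Jx_{k+1}-JGx_k\rangle\big]\le0.$$
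Since $\mathcal V$ is arbitrary, $x_n\to0$. ∎

Theorems 3.1(ii) and 3.2(i) contain the two main theorems of [1]. We turn to necessity.

**Theorem 3.3.** *Fix the parameter sequences.*

(i) *The sequence* (3) *converges strongly to a point of $\mathcal F$ for all data in all admissible spaces with* (U) *if and only if* (C1), (C2) *and* (C3) *hold. These conditions are already necessary for convergence in all smooth, strictly convex normed planes.*

(ii) *If $\sum\alpha_i<\infty$, the same convergence holds for all data in all admissible spaces if and only if* (C1) *and* (C2) *hold.*

(iii) *In a given space $L^p$, $1<p<\infty$, of dimension at least two, it holds for all data if and only if* (C1), (C2) *and* (C3′) *hold.*

*Proof.* Sufficiency is Theorem 3.1(i), and necessity in (ii) follows from (i). The space in (iii) contains the plane $\ell_2^p$ as the range of a linear projection of norm one. Composing $Q_C$ with that projection transfers planar data to $L^p$ without changing the iterates. So we work in planes.

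**Step 1: (C1) and convergence of $\theta_k$.** Let $C$ be a line through $0$, identified with $\mathbb R$, and let $Q_C$ be a linear projection of norm one. Take $G=I$ and $Fx=x-1$. If all $T_i=I$ and $f=0$, then $x_k=\theta_k$, so $\theta_k$ converges. If $T_1=0$, $T_i=I$ for $i\ge2$, and $f=1$, then $\mathcal F=\{0\}$ and
$$x_k=\frac{\eta_k}{\eta_k+\alpha_1(1-\tau_k)(1-\iota_k)}.$$
This forces (C1). In particular, $\eta_k\to0$.

**Step 2: products that undo $G$.** Give $\mathbb R^2$ an absolute norm, that is, $\|(v_1,v_2)\|=\|(|v_1|,|v_2|)\|$. Let $C$ be the closed first quadrant and $Q_Cv=v^+$. Let $e(\phi)$ be the unit vector with polar angle $\phi$, and put $a=e(\pi/6)$ and $b=e(\pi/3)$. For $\phi\in[\pi/6,\pi/3]$ define $R_\phi0=0$ and
$$R_\phi v=\begin{cases}v,&\arg v\le\phi,\\ \|v\|e(\phi),&\arg v\ge\phi.\end{cases}$$
The two formulas are nonexpansive on their convex sectors and agree on the common ray. Hence $R_\phi$ is nonexpansive on $C$. Take
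$$Gv=\|v\|b,\qquad T_i=R_{\phi_i},\qquad f\equiv a,\qquad Fv=v-a.$$
If some $\phi_i<\pi/3$, then $\mathcal F=\{0\}$. For $m<k$ put
$$D(m,k)=\min_{\phi_{m+1},\dots,\phi_k}\|T^{m+1}\cdots T^kb-a\|.$$
We show that convergence fails for suitable angles if there are a critical set $K$ and a constant $M$ such that
$$\text{for every $m$ there is $k\in K$ with $k>m$ and }D(m,k)\le M\eta_k. \tag{21}$$

Let $\psi$ be a functional of norm one with $\psi(a)=1$. Since the norm is absolute, $\psi\ge0$ on $C$. If $\pi/6\le\phi\le\phi'\le\pi/2$, then $e(\phi)$ is a multiple, by a factor at least $1$, of a point of the segment $[a,e(\phi')]$. So $\psi(e(\phi))\ge\psi(e(\phi'))$. Consequently $\psi(T^iv)\ge\psi(v)$ on $C$.

Put $k_0=0$. By (21), choose $k_j\in K$ with $k_j>2k_{j-1}$ and $D(2k_{j-1},k_j)\le M\eta_{k_j}$. Use minimizing angles for $2k_{j-1}<i\le k_j$, and put $\phi_i=\pi/3$ for $k_j<i\le2k_j$. Since $\eta_{k_j}\to0$, some angle is less than $\pi/3$, so $\mathcal F=\{0\}$.

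For $k_j\le k\le2k_j$ we have $\psi(V_kb)\ge1-M\eta_{k_j}$. The maps $V_k$ are positively homogeneous. So, for such $k$ and large $j$,
$$\|\Gamma_kx\|\ge\psi(\Gamma_kx)\ge\eta_k+(1-\eta_k-\iota_k-M\eta_{k_j})\|x\|,\quad\forall x\in C. \tag{22}$$
Taking $k=k_j$ gives $\|x_{k_j}\|\ge(1+M+\iota_{k_j}/\eta_{k_j})^{-1}$. Hence $x_k\not\to0$.

**Step 3: (C3).** If (C3) fails, there is a critical set $K$ along which one of the following holds:

* (A) $m_k=O(\eta_k)$;
* (B) $\eta_k=o(m_k)$ and $s_k/\log(1/\eta_k)\to\infty$.

In case (A), fix $m$. For large $k\in K$, the minimum $m_k$ is attained at an index $i>m$. Take $\phi_i=\pi/6$ and all other angles equal to $\pi/3$. Then $D(m,k)\le2m_k$, so (21) holds for the Euclidean norm.

In case (B), consider first a polygonal absolute norm. Choose angles $\pi/3=\xi_0>\dots>\xi_N=\pi/6$ such that each segment $[e(\xi_{j-1}),e(\xi_j)]$ lies on the unit sphere. Fix $m$, take $k\in K$ large, and put $L=\log(1/\eta_k)$. Every term of $s_k$ is at most $L$, and $s_k-s_m\ge3NL$. Going down from $k$, we can therefore cut $N$ consecutive blocks out of $(m,k]$, each contributing between $2L$ and $3L$ to $s_k$. Use the angle $\xi_j$ on the $j$th block and $\pi/3$ on the unused indices.

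The map $R_{\xi_j}$ sends the whole $j$th segment to $e(\xi_j)$. Hence the $j$th block sends $e(\xi_{j-1})$ to
$$e(\xi_j)+\beta\big(e(\xi_{j-1})-e(\xi_j)\big),\qquad\beta=\prod_{i\in\text{block}}(1-\alpha_i)\le\eta_k^2.$$
By nonexpansiveness, $D(m,k)\le2N\eta_k^2<\eta_k$ for large $k\in K$.

We pass to a smooth, strictly convex norm by a category argument in the manner of Klee [7]. Let $\mathcal N$ be the set of absolute norms, with the topology of uniform convergence on the Euclidean circle. It is open in the complete space of absolute seminorms, so it is a Baire space. Each $D(m,k)$ is continuous on $\mathcal N$. Therefore
$$\mathcal O_m=\{\text{norms in }\mathcal N:\ D(m,k)<\eta_k\text{ for some }k\in K,\ k>m\}$$
is open. It is dense, because it contains all polygonal norms in $\mathcal N$.

Let $|\cdot|$ be the Euclidean norm. For each $n$, consider the condition that $\|v+w\|<\|v\|+\|w\|$ whenever $|v|=|w|=1$ and $|v-w|\ge1/n$. It is open, and it is dense because we may add $\varepsilon|\cdot|$ to any norm. Thus strict convexity is generic in $\mathcal N$. Duality is a homeomorphism of $\mathcal N$, so smoothness is generic too. Hence some smooth, strictly convex norm lies in every $\mathcal O_m$, and (21) holds for it.

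**Step 4: (C3′) in $\ell_2^p$.** There is $L=L(p)$ with the following property. If $\pi/6\le\phi-\delta\le\phi\le\pi/3$ and $\alpha\in[0,1]$, then $v=(1-\alpha)e(\phi)+\alpha e(\phi-\delta)$ satisfies
$$\phi-\arg v\ge\frac{\alpha\delta}L,\qquad\arg v-(\phi-\delta)\le L(1-\alpha)\delta,\qquad\|v\|\ge1-L\alpha(1-\alpha)\delta^2.$$
Indeed, $-\frac{d}{d\alpha}\arg v$ is comparable to $\delta$. Also $\frac{d^2}{d\alpha^2}\|v\|=O(\delta^2)$, because the norm is $C^2$ in the open quadrant.

Put $\sigma=\sigma_k-\sigma_m$. Starting from $b$, apply $T^k,\dots,T^{m+1}$ in turn. When the current angle is $\phi$, choose
$$\phi_i=\max\Big\{\phi-\frac{L}{(1-\alpha_i)\sigma},\ \frac\pi6\Big\}.$$
If the first entry were always chosen, the angle would decrease by at least $1>\pi/6$ in total, which is impossible. So $\phi_i=\pi/6$ at some step, and from then on the angle lies within $L^2/\sigma$ of $\pi/6$. The total loss of norm is at most
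$$\sum_{i=m+1}^k\frac{L^3\alpha_i}{(1-\alpha_i)\sigma^2}=\frac{L^3}\sigma.$$
Hence $D(m,k)\le M_p/(\sigma_k-\sigma_m)$, where $M_p$ depends only on $p$. If (C3′) fails, then $\eta_k\sigma_k\ge c>0$ on a critical set. In that case $\sigma_k\to\infty$, and (21) holds with $M=2M_p/c$.

**Step 5: convergence of $\lambda_k$.** Suppose that $\theta>0$ and that $\lambda_k$ has cluster points $\lambda'<\lambda''$. Choose $M>0$ with $\lambda'M\le1<\lambda''M$. Work in $\ell_2^p$, with $p=2$ for (i). Let $C=\{v:v_1\le1\}$ and $Q_Cv=(\min\{v_1,1\},v_2)$. Take $G=I$, $T_i=I$ for $i\ge2$, and
$$T_1v=\min\Big\{\frac{v_1+v_2}2,1\Big\}(1,1),\qquad f=0,\qquad Fv=v-(M,-M).$$
Then $\mathcal F=\{(t,t):t\le1\}$. The point $0$ solves (9) exactly when the coordinates of $F_\lambda(0)$ have sum zero. This holds for $\lambda'$ and fails for $\lambda''$.

The proof of Theorem 3.1(i) uses (C2) only along $\mathcal U$, and its other hypotheses have been established in Steps 1–4. Applying it along ultrafilters on which $\lambda_k$ tends to $\lambda'$ and to $\lambda''$ gives two different cluster points of $x_k$. This contradiction proves (C2). ∎

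**Corollary 3.4.** *Let $\tau_k=k^{-\gamma}$ with $0<\gamma\le1$, and let $\iota_k=O(\tau_k)$, $\lambda_k\to0$ and $\sup\alpha_i<1$. Each of the algorithms* (3) *and* (4) *converges strongly to a point of $\mathcal F$, for all data and starting points,*

(a) *in all admissible spaces with* (U) *if and only if $\sum_{i\le k}\alpha_i=O(\log k)$;*

(b) *in a given $L^p$, $1<p<\infty$, of dimension at least two, if and only if $\sum_{i\le k}\alpha_i=o(k^\gamma)$.*

*Proof.* Here $\eta_k/\tau_k\to1$, conditions (C1) and (C2) hold, and $\mathbb N$ is critical. The two growth conditions are (C3) and (C3′). By Theorems 3.2 and 3.3, only necessity for (4) remains.

If the relevant condition fails, use the data of Step 2. By (22), there is $M'$ such that
$$\|x_{k+1}\|\ge\eta_k+(1-M'\eta_k)\|x_k\|,\qquad k_j\le k\le2k_j,$$
for large $j$. If $x_k\to0$, then $\|x_{2k_j+1}\|\ge\frac12\sum_{k=k_j}^{2k_j}\eta_k\ge\frac14$ for large $j$, a contradiction. ∎

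**Remark 3.5.** The value $\theta=0$ in (9) gives the viscosity limit. The values $\theta=1$, $\lambda=0$ give the variational inequality for $F$ studied in [4, 5]. Limits involving both a contraction and a strongly positive linear operator appear, in Hilbert spaces, in Marino and Xu [10]. The quantity $\sigma_k$ also occurs in the averagedness constant of Hilbert space compositions [6]. Property (U) is a statement about types in the sense of Krivine and Maurey [8].

**Remark 3.6.** For nonsummable weights our proofs need (U). We do not know whether it can be omitted, for example in strictly convex, uniformly smooth spaces. For (4), necessity of the conditions on the weights is proved only for the parameters of Corollary 3.4.
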